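# The Finite-Sample Detection Radius of Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can a maximum entropy distribution be to a default distribution $P$ and still be detected from $M$ samples? Abolfazli et al. study this radius as $M\to\infty$, with $P$ and the $k$-dimensional statistic fixed. We bound it for every $M$ and every $P$ in terms of an algebraic growth constant of the statistic. No moment, boundedness or smoothness condition is needed. For moment statistics of any degree in a fixed number of variables, we prove a matching lower bound. When $M\ge k$, the worst-case radius in squared Hellinger distance has order $\sqrt{k\ln k}/M$, whereas the asymptotic order is $\sqrt k/M$. A single detector handles all degrees at the cost of a factor $\ln\ln k$.

## I. Introduction

A detector receives IID samples $x_1,\dots,x_M$ and must decide whether they come from a known default distribution $P$. In the approach of Abolfazli et al. [1], the alternatives are generated by a statistic $T=(T_1,\dots,T_k)$. Write
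$$V=\operatorname{span}\{1,T_1,\dots,T_k\},\qquad \mathcal E=\{e^{\ell}P:\ \ell\in V,\ E_Pe^{\ell}=1\}.$$
If $P$ is a maximum entropy distribution for $T$, as in [1], then $\mathcal E$ is the family of all maximum entropy distributions for $T$. We allow any $P$.

The main theorem of [1], Theorem 3, says that the detectable relative entropy behaves like $c_k/M$ as $M\to\infty$. Its constant needs a correction, because the limit under local alternatives is a noncentral $\chi^2$ law, not a shifted central one. In nats, $c_k$ is half the noncentrality needed for the required power, and it has order $\sqrt k$ [2, Ch. 14]. For unknown $k$, Theorem 4 of [1] gives order $k\log M/M$. Neither result says how large $M$ must be.

Relative entropy admits no bound that is uniform in $P$. Take $T=1_A$, let $P(A)\to0$, and keep $Q(A)=\varepsilon/M$. Then $D(Q\|P)\to\infty$, although $Q$ cannot be detected for small $\varepsilon$. We therefore use
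$$H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2 .$$
For the local alternatives of [1], $D=(2+o(1))H^2$, so this only rescales the asymptotic radius.

Fix $0<\alpha<\beta<1$. The **detection radius** $\rho(P,T,M)$ is the infimum of the numbers $\rho$ for which some detector has false alarm probability $P_{FA}\le\alpha$, and detection probability $P_D\ge\beta$ at every $Q\in\mathcal E$ with $H^2(Q,P)\ge\rho$. It is at most $2$. Put
$$L=\ln\frac{2}{\min\{\alpha,1-\beta\}},\qquad \Lambda(k,M)=\ln\Big(2+\frac{\min\{k,M\}}{\sqrt k}\Big).$$

Theorem 6 bounds $\rho$ for all $P$, $T$ and $M$. It also gives an explicit sample size beyond which the asymptotic order $\sqrt k/M$ is attained. When $T$ lists the monomials up to a given degree in $n$ variables, Theorem 9 determines the worst case, up to constants depending on $n,\alpha,\beta$:
$$\sup_P\rho(P,T,M)\asymp\min\Big\{1,\frac{\sqrt{k\,\Lambda(k,M)}}{M}\Big\}. \tag{1}$$
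Theorem 7 treats unknown $k$, and Theorem 10 treats high-dimensional product defaults.

### A. Related Work

Tests against polynomial exponential families go back to Neyman [3]. Portnoy [4] lets $k$ grow under moment and growth conditions. Square-root dependence on dimension, and adaptation to it, are well understood for Gaussian models [5] and for bounded densities in $L^2$ distance [6].

Without regularity conditions, one can test by estimating. The $\rho$-estimators of Baraud and Birgé [7] give a radius of order $k/M$, up to a logarithm. The order $\sqrt k/M$ is known for histograms under any default [8]. For univariate moments, the test of [9] gives total variation radius $k^{1/4}/\sqrt M$, which bounds the $H^2$ radius only by that same order. Polynomial densities on hypercubes are treated in total variation in [10]. To our knowledge, neither bound in (1) was known, even for $n=1$.

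Several tools are borrowed. Lemma 1 is the Student-$t$ scatter normalization of Kent and Tyler [11], a relative of Forster's transform [12]. Splitting the space into pieces that admit such a transform follows [13]. The function $b$ in Lemma 2 is a weighted inverse Christoffel function [14]. The test statistic is of the type used in [15], and the lower bound uses the second moment method [5]. The main new steps are Lemma 2 and the multiscale prior in Theorem 9.

## II. Methodology

Expectations without a subscript are under $P$. In this section $C$ denotes universal constants.

We say that $T$ has **growth $(d,K)$** if there is a finite-dimensional space $U$ of measurable functions, containing the constants, such that
$$W=\operatorname{span}\{\ell pp':\ \ell\in V,\ p,p'\in U\}$$
has dimension $d$ and
$$\dim W|_A\le K\dim U|_A\quad\text{for every set }A. \tag{2}$$
Here $|_A$ denotes restriction to $A$. The definition does not involve $P$. Taking $U$ to be the constants shows that every statistic has growth $(d,d)$ with $d\le k+1$. Histograms have $K=1$. Polynomials in $n$ variables have $K=3^n$, whatever their degree (Lemma 8).

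For $f=e^\ell$, the numbers $f-1$ and $\ell$ have the same sign, and
$$|f-1|\ge\frac{|\ell|}{1+|\ell|},\qquad(\sqrt f-1)^2\le\tfrac14(f-1)\ell. \tag{3}$$

### A. Transformations

The statistic may have no moments, so we first transform it into a bounded one.

**Lemma 1.** *Let $\eta>0$, and let $Y$ map a set $A$ into an $m$-dimensional Euclidean space $S$. Suppose that*
$$P(A\cap\{Y\notin S'\})>\eta\,(m-\dim S')$$
*for every proper subspace $S'$ of $S$. Then there is a positive definite $B$ such that $w=1_A(1+Y^\top BY)^{-1/2}$ and $z=wB^{1/2}Y$ satisfy $Ezz^\top=\eta I$.*

*Proof.* Consider
$$F(B)=E\Big[1_A\ln\frac{1+Y^\top BY}{1+|Y|^2}\Big]-\eta\ln\det B .$$
The integrand is bounded by $\|\ln B\|$, and $F$ is differentiable. The equation $\nabla F=0$ is the claim, so it suffices to show that $F$ attains its minimum.

Let $t_\nu=\|\ln B_\nu\|\to\infty$. Pass to a subsequence along which the eigenvectors tend to $e_1,\dots,e_m$ and the log-eigenvalues divided by $t_\nu$ tend to $a_1\ge\dots\ge a_m$. These limits are not all zero. If $i$ is the first index with $\langle Y,e_i\rangle\ne0$, the integrand divided by $t_\nu$ has lower limit at least $a_i^+$.

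Put $S_i=\{e_1,\dots,e_i\}^\perp$ and $a_{m+1}=0$. Fatou's lemma and summation by parts give
$$\liminf\frac{F(B_\nu)}{t_\nu}\ge\sum_{i=1}^m(a_i^+-a_{i+1}^+)\big[P(A\cap\{Y\notin S_i\})-\eta i\big]+\eta\sum_{i=1}^m a_i^->0 .$$
Hence $F$ has compact sublevel sets. ∎

A **block** for a function space $\mathcal F$ consists of:

- a set $A$ and a number $\eta>0$;
- a weight $w$, with $0<w\le1$ on $A$ and $w=0$ elsewhere;
- a vector function $z$ whose coordinates span $w\mathcal F$, with $|z|\le1$ and $Ezz^\top=\eta I$.

Lemma 1 produces a block when $Y$ lists a basis of $\mathcal F$. To each block we attach
$$\phi_A=\eta^{-1/2}(z,zz^\top),\qquad\Delta_A=|E_Q\phi_A-E\phi_A|,$$
using the Frobenius norm on matrices. Any $h=\langle a,z\rangle$ has $|h|\le|a|$ and $Eh^2=\eta|a|^2$. Thus every $h\in w\mathcal F$ satisfies
$$\eta\sup h^2\le Eh^2,\qquad\eta\sup|h|\le E|h|,\qquad|E_Qh-Eh|\le\Delta_A\sqrt{Eh^2}. \tag{4}$$

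The log-likelihood ratio $\ell$ can be huge on a set of small probability, which makes it a poor test function. The next lemma flattens it by multiplying it by a sum of squares. This preserves its sign and keeps it inside $W$.

**Lemma 2.** *For every block for $W$ there is a function $b$, vanishing outside $A$, with $0\le b\le1$ and $Eb=\eta\dim U|_A$, such that every $Q=fP\in\mathcal E$ satisfies*
$$E\big[b(\sqrt f-1)^2\big]\le6\Delta_A^2 .$$

*Proof.* Write $f=e^\ell$. For $p\in U$, both $wp^2$ and $w\ell p^2$ lie in $wW$. By (4), at every point,
$$\eta wp^2\le E[wp^2],\qquad\eta wp^2(1+|\ell|)\le E[wp^2(1+|\ell|)]. \tag{5}$$
In particular, $E[wpp']$ is an inner product on $U|_A$. Let $\mathbf p$ list an orthonormal basis, and set $b=\eta w|\mathbf p|^2$. Then $Eb=\eta\dim U|_A$, and (5) gives $b\le1$.

Define
$$\psi=\frac{\ell^2}{1+|\ell|},\qquad G=E[w\psi\,\mathbf p\mathbf p^\top],\qquad s=\eta w\,\mathbf p^\top(I+G)^{-1}\mathbf p .$$
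The matrix $G$ is finite because each $w\ell p^2$ is bounded. Also $0\le s\le b$. Since $1+|\ell|\le2(1+\psi)$, inequality (5) yields
$$s(x)=\sup_{0\ne p\in U|_A}\frac{\eta w(x)p(x)^2}{E[wp^2(1+\psi)]}\le\frac2{1+|\ell(x)|}.$$

Take $h=s\ell\in wW$ and $\mathcal J=E[(f-1)h]$. By (3), $h^2\le2(f-1)h$. So (4) gives $\mathcal J\le\Delta_A\sqrt{2\mathcal J}$, that is, $\mathcal J\le2\Delta_A^2$.

Next take $h'=b-s\in wW$, which has values in $[0,1]$. We have
$$Eh'=\eta\operatorname{tr}\big(G(I+G)^{-1}\big)=E[s\psi]\le\mathcal J,$$
where the last step is (3). Hence (4) gives $E_Qh'\le(2+\sqrt2)\Delta_A^2$. Splitting $b=s+h'$, and using (3) for the first part and $(\sqrt f-1)^2\le f+1$ for the second,
$$E[b(\sqrt f-1)^2]\le\tfrac14\mathcal J+Eh'+E_Qh'\le6\Delta_A^2 .\qquad∎$$

### B. The Detector

We now cover the sample space by sets on which $b$ is not small. Fix $0<\sigma\le\tau\le1$.

**Level 0.** Let $Y$ list a basis of $V$, and let $d_0=\dim V\le d$. Choose a subspace $S\subseteq\mathbb R^{d_0}$ of least dimension with
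$$P(Y\notin S)\le\tau(d_0-\dim S).$$
By minimality, Lemma 1 applies on $\{Y\in S\}$ with $\eta=\tau$. It gives a block for $V$, with weight $w_0$. (If $S=0$, this block is empty and $w_0=0$.)

Put $X_1=\{w_0<1/2\}$. On the block, $w_0^2+|z|^2=1$, and $E|z|^2=\tau\dim S$. Therefore $P(X_1)\le\min\{1,2\tau d\}$.

**Level $j\ge1$.** Suppose $P(X_j)>\sigma$. Let $Y$ now list a basis of $W$, and put $\eta_j=P(X_j)/(4d)$. Start with $R=X_j$. While $P(R)>P(X_j)/2$, do the following.

1. Choose a nonzero subspace $S$ of least dimension with $P(R\cap\{Y\in S\})\ge2\eta_j\dim S$. The full space qualifies.
2. Put $A=R\cap\{Y\in S\}$ and $\eta_A=P(A)/(2\dim S)\ge\eta_j$.
3. Build a block for $W$ on $A$ with parameter $\eta_A$, and remove $A$ from $R$.

Step 3 is possible by Lemma 1. Indeed, $Y$ never vanishes, so minimality gives $P(A\cap\{Y\in S'\})\le2\eta_A\dim S'$ for every proper subspace $S'$ of $S$. This also shows that $\dim W|_A=\dim S$.

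By (2), the function $b_A$ of Lemma 2 has $Eb_A\ge P(A)/(2K)$. As $b_A\le1$, the set $\{b_A\ge1/(4K)\}$ has probability at least $P(A)/(4K)$. Remove these sets from $X_j$ to obtain $X_{j+1}$. Then
$$P(X_{j+1})\le\Big(1-\frac1{8K}\Big)P(X_j). \tag{6}$$

The construction stops after $J$ levels, at a set $X_*=X_{J+1}$ of probability at most $\sigma$. By (6),
$$J\le8K\Lambda',\qquad\Lambda'=1+\ln\frac{\min\{1,2\tau d\}}{\sigma}.$$
Let $\phi$ concatenate $\sigma^{-1/2}1_{X_*}$ and the vectors $\phi_A$ of all blocks. Put $\Delta=|E_Q\phi-E\phi|$.

**Lemma 3.** *Every $Q=fP\in\mathcal E$ satisfies*
$$E[1_{X_1}(\sqrt f-1)^2]\le25K\Delta^2+3\sigma .$$
*If also $\Delta^2\le\tau/4$, then $H^2(Q,P)\le26K\Delta^2+3\sigma$.*

*Proof.* Each point of $X_1\setminus X_*$ has $4Kb_A\ge1$ for some block. By Lemma 2, this set contributes at most $24K\Delta^2$. The set $X_*$ contributes at most
$$P(X_*)+Q(X_*)\le2\sigma+\sqrt\sigma\,\Delta\le3\sigma+\Delta^2 .$$
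This proves the first claim.

For the second, let $h=w_0\ell$ and $u=(Eh^2/\tau)^{1/2}$. Then $|h|\le\min\{u,|\ell|\}$, so (3) and (4) give
$$\frac{\tau u^2}{1+u}\le E[(f-1)h]\le\Delta\sqrt\tau\,u .$$
If $\Delta^2\le\tau/4$, this forces $u\le1$, and then $u\le2\Delta/\sqrt\tau$. Outside $X_1$ we have $w_0\ge1/2$. By (3), that region contributes at most $\frac12E[(f-1)h]\le\Delta^2$. ∎

**Lemma 4.** *Every $Q\in\mathcal E$ satisfies*
$$\|\operatorname{Cov}_Q\phi\|_F\le CK^{3/2}\sqrt{d\Lambda'}\,\big(1+\Delta/\sqrt\sigma\big).$$

*Proof.* For a vector function $\varphi$ with kernel $\kappa(x,x')=\langle\varphi(x),\varphi(x')\rangle$, and a finite measure $\mu$, write
$$\|\kappa\|_\mu=\Big(\iint\kappa^2\,d\mu\,d\mu\Big)^{1/2}=\Big\|\int\varphi\varphi^\top d\mu\Big\|_F .$$
This is subadditive in both $\kappa$ and $\mu$, and increasing in $\mu$. Split the kernel of $\phi$ by levels as $\kappa=\kappa_*+\kappa_0+\kappa'$, where $\kappa'=\sum_{j\ge1}\kappa_j$. It suffices to bound $\|\kappa\|_Q$.

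The kernel of a block is at most $2|\langle z(x),z(x')\rangle|/\eta$ in absolute value. Therefore
$$\|\kappa_*\|_Q\le1+\Delta/\sqrt\sigma,\qquad\|\kappa_0\|_Q\le\frac2\tau\|E_Qzz^\top\|_F\le2\sqrt{d_0}+2\Delta/\sqrt\tau .$$

Consider $\kappa'$ under $P$. Blocks in one level are disjoint, so $\int\kappa_i(x,x')^2dP(x')\le4/\eta_i$. The kernel $\kappa_j$ is supported on $X_j\times X_j$. For $i\le j$, Cauchy–Schwarz and (6) give
$$\iint\kappa_i\kappa_j\,dP\,dP\le16d\sqrt{\frac{P(X_j)}{P(X_i)}}\le16d\Big(1-\frac1{16K}\Big)^{j-i}.$$
Summing gives $\|\kappa'\|_P^2\le512KJd$.

Now let $Q'$ be the restriction of $Q$ to $X_1\cap\{f>4\}$. On $X_1$ we have $Q\le4P+Q'$. Since $f\le4(\sqrt f-1)^2$ when $f>4$, Lemma 3 gives
$$Q'(X_1)\le100K\Delta^2+12\sigma .$$
For a block $A$, the matrices $Z'=\int zz^\top dQ'$ and $Z=E_Qzz^\top$ satisfy $0\preceq Z'\preceq Z$. Hence
$$\|Z'\|_F^2\le\operatorname{tr}(Z'Z)\le\eta_AQ'(A)+\|Z'\|_F\sqrt{\eta_A}\,\Delta_A .$$
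It follows that $\|Z'\|_F^2\le\eta_A(2Q'(A)+\Delta_A^2)$, and so
$$\|\kappa_j\|_{Q'}^2\le4\big(2Q'(X_1)+\Delta^2\big)/\eta_j .$$
By (6) and $P(X_J)>\sigma$, we have $\sum_j\eta_j^{-1/2}\le32K\sqrt{d/\sigma}$. Thus
$$\|\kappa'\|_Q\le4\|\kappa'\|_P+\sum_j\|\kappa_j\|_{Q'}\le C\sqrt{KJd}+CK^{3/2}\sqrt d\,(1+\Delta/\sqrt\sigma).$$
Finally use $J\le8K\Lambda'$. ∎

If $J=0$, the space $U$ is never used. Lemmas 3 and 4 then hold with $K=\Lambda'=1$ and $d=k+1$.

**Lemma 5.** *Let $\tau\le1\le\Phi$. Suppose a bounded vector function $\phi$ satisfies $\|\operatorname{Cov}_Q\phi\|_F\le\Phi(1+\Delta/\sqrt\tau)$ for all $Q\in\mathcal E$. If $M\tau\ge C_0L\Phi$, with $C_0$ universal, then some detector has $P_{FA}\le\alpha$, and $P_D\ge\beta$ whenever $\Delta^2\ge\tau/4$.*

*Proof.* Split the data into $\lceil8L\rceil$ groups of equal size $m\ge\max\{2,M/(18L)\}$, discarding any remainder. In each group compute
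$$\widehat\Delta^2=\binom m2^{-1}\sum_{i<j}\langle\phi(x_i)-E\phi,\ \phi(x_j)-E\phi\rangle .$$
Its mean is $\Delta^2$. With $v=E_Q\phi-E\phi$ and $\Sigma=\operatorname{Cov}_Q\phi$, its variance is
$$\frac4m\,v^\top\Sigma v+\frac{2}{m(m-1)}\|\Sigma\|_F^2 .$$
Put $a=\max\{\Delta^2,\tau/4\}$. The hypothesis gives $\|\Sigma\|_F/m\le108a/C_0$, so the variance is at most $a^2/16$ for large $C_0$.

By Chebyshev's inequality, comparing $\widehat\Delta^2$ with $\tau/8$ errs with probability at most $1/4$, both when $Q=P$ and when $\Delta^2\ge\tau/4$. By Hoeffding's inequality, the majority vote of the groups errs with probability at most $e^{-L}$. ∎

**Theorem 6.** *There is a universal $C$ with the following properties.*

*(a) If $T$ has growth $(d,K)$, then for every $P$ and every $M$,*
$$\rho(P,T,M)\le CLK^{5/2}\,\frac{\sqrt{d\,\Lambda(d,M)}}M .$$

*(b) Let $T$ be any statistic with $E|T|^2<\infty$, and let $y$ list an orthonormal basis of $V$ in $L^2(P)$. Put $\tau=CL\sqrt{k+1}/M$. If*
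$$E\big[|y|^2\,1\{|y|^2>1/(2\tau)\}\big]\le\tfrac12,$$
*then $\rho(P,T,M)\le10\tau$.*

*Proof.* (a) Take $\sigma=\tau=C_1LK^{3/2}\sqrt{d\Lambda(d,M)}/M$ with $C_1\ge2$. We may assume $\tau\le1$, since $\rho\le2$. Then
$$\Lambda'\le1+\ln\min\{M/\sqrt d,\,2d\}\le C\Lambda(d,M),$$
with $C$ independent of $C_1$. By Lemma 4, Lemma 5 applies when $C_1$ is large. By Lemma 3, $H^2(Q,P)\ge10K\tau$ implies $\Delta^2>\tau/4$.

(b) Again assume $\tau\le1$, and take $\sigma=\tau$. Let $A=\{|y|^2\le1/(2\tau)\}$. The hypothesis gives $G=E[1_Ayy^\top]\succeq I/2$ and $P(A^c)\le\tau$. Use $w_0=1_A$ and $z=\sqrt\tau\,1_AG^{-1/2}y$ as the level 0 block. Then $X_1=A^c$ and $J=0$. Lemmas 3–5 apply with $K=\Lambda'=1$ and $d=k+1$. ∎

For fixed $P$ and $T$, the condition in (b) holds for all large $M$. Thus (b) recovers the order of the asymptotic theorem from second moments alone, while (a) holds at every sample size.

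### C. Combining Statistics

In [1], statistics are combined by paying a codelength for their index. The same idea applies here.

**Theorem 7.** *Let $T^{(i)}$ have growth $(d_i,K_i)$, for $i=1,2,\dots$. For every $P$ and $M$ there is one detector with $P_{FA}\le\alpha$ that has $P_D\ge\beta$ for every $i$ and every $Q$ in the $i$-th family with*
$$H^2(Q,P)\ge C(L+\ln i)K_i^{5/2}\,\frac{\sqrt{d_i\Lambda(d_i,M)}}M .$$

*Proof.* Run the $i$-th detector of Theorem 6(a) with false alarm probability $\alpha/(2i^2)$. Raise an alarm if any of them does. These probabilities sum to less than $\alpha$. ∎

## III. Moment Statistics

Let $T$ list the nonconstant monomials of degree at most $r$ in $n$ variables, so that $k+1=\binom{n+r}{n}$.

**Lemma 8.** *This statistic has growth $(d,3^n)$ with $k+1\le d\le3^n(k+1)$.*

*Proof.* Take $U=V$, so that $W$ consists of the polynomials of degree at most $3r$. We use standard monomials [16]. Order the monomials by degree and then lexicographically. Call one standard if, on $A$, it is not a linear combination of earlier ones.

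The standard monomials of degree at most $j$ form a basis of the polynomials of degree at most $j$ on $A$. A divisor of a standard monomial is standard, because a linear relation can be multiplied by a monomial.

Divide each exponent by $3$ and round down. This sends standard monomials of degree at most $3r$ to standard monomials of degree at most $r$, and it is at most $3^n$-to-one. This proves (2). Taking $A=\mathbb R^n$ bounds $d$. ∎

The variables may be any $n$ measurable features of the data. Since dimensions add over the cells of a partition, the same $K$ also works for piecewise polynomials on a fixed finite partition.

**Theorem 9.** *There are $C$ and $r_0$, depending only on $\alpha$ and $\beta$, such that for all $n\ge1$, $r\ge r_0$ and $M\ge1$,*
$$C^{-n}\rho_*\le\sup_P\rho(P,T,M)\le C^n\rho_*,\qquad\rho_*=\min\Big\{1,\frac{\sqrt{k\Lambda(k,M)}}M\Big\}.$$
*The upper bound holds for every $r\ge1$. The lower bound holds for a default with a bounded, compactly supported density.*

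*Proof.* We use the inequality $\ln(2+ax)\le a\ln(2+x)$ for $a\ge1$. It gives $\Lambda(d,M)\le\sqrt{d/k}\,\Lambda(k,M)$ for $d\ge k$. The upper bound then follows from Theorem 6(a), Lemma 8 and $\rho\le2$.

For the lower bound, put
$$\gamma=\frac{\beta-\alpha}4,\qquad m=\Big\lfloor\frac{r-2}3\Big\rfloor,\qquad N=\binom{n+m}n-1 .$$
Then $m\le N\le k$ and $k+1\le5^n(N+1)$. Choose $r_0$ so that $48/\sqrt N\le\gamma$. Let $J\ge1$ be the largest integer with $2^J\le2+\min\{N,M\}/\sqrt N$, and set
$$p=\gamma\min\Big\{\frac1{M\sqrt{NJ}},\frac1N\Big\}.$$
These choices give
$$N2^Jp\le3\gamma<1,\qquad M2^Jp\le1,\qquad NJM^2p^2\le\gamma^2. \tag{7}$$

*Step 1: an idealized prior.* The default has $N$ clusters. Each consists of cells $B_0,\dots,B_J$, with $P(B_0)=p$ and $P(B_j)=2^{j-1}p$ for $j\ge1$. One further cluster carries the remaining mass. Within a cluster define
$$g_j=1_{B_j}-1_{B_0\cup\dots\cup B_{j-1}},\qquad\pi_j=2^{-j-1},\qquad 1\le j\le J .$$
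These functions have mean zero and are orthogonal in $L^2(P)$, with $Eg_j^2=2^jp$. Put
$$\pi_0=1-\sum_{j\ge1}\pi_j>\tfrac12,\qquad g_0=-\pi_0^{-1}\sum_{j\ge1}\pi_jg_j .$$
The function $g_0$ takes only two values on the cluster. It equals $(1-\pi_0)/\pi_0$ on $B_0$, and $-2^{-J-1}/\pi_0$ on all the other cells. Both values lie in $(-1,1)$.

Give cluster $i$ an independent type $j_i$ with law $\pi$. Let $f$ equal $1+g_{j_i}$ on cluster $i$, and $1$ on the extra cluster. Then $f$ is a density with respect to $P$, and its prior mean is $1$.

*Step 2: the mixture is close to the default.* For independent types $j,j'$, let $\xi=E[g_jg_{j'}]$. Then $|\xi|\le2^Jp$, and $\xi$ has prior mean zero. Its second moment is the squared Hilbert–Schmidt norm of $\sum_{j\ge0}\pi_j\,g_j\otimes g_j$.

The terms with $j\ge1$ form an operator with $J$ eigenvalues equal to $p/2$. The remaining term has norm $\pi_0Eg_0^2\le p/2$. Hence $E_\pi\xi^2\le Jp^2$.

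Let $\bar Q$ be the prior mixture of $(fP)^M$, and let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. By (7), and $e^x\le1+x+x^2$ for $|x|\le1$,
$$1+\chi^2(\bar Q\|P^M)=E_\pi\Big(1+\sum_i\xi_i\Big)^M\le\big(E_\pi e^{M\xi}\big)^N\le e^{\gamma^2}.$$
Thus $d_{TV}(\bar Q,P^M)\le\gamma$.

*Step 3: its components are far from the default.* In a cluster of type $j\ge1$, the density $f$ vanishes on a set of probability $2^{j-1}p$. Therefore
$$H^2(fP,P)\ge Z:=\sum_{i:\,j_i\ge1}2^{j_i-1}p .$$
The variable $Z$ has mean $NJp/4$ and variance at most $N2^Jp^2/4$. By Chebyshev's inequality,
$$\Pr(Z<NJp/8)\le16\cdot2^J/N\le48/\sqrt N\le\gamma .$$

*Step 4: realization by polynomials.* Choose points $c_0,\dots,c_N\in\mathbb R^n$ and polynomials $\lambda_i$ of degree at most $m$ with $\lambda_i(c_{i'})=1\{i=i'\}$. Place cluster $i$ in the cube $c_i+[0,\varepsilon]^n$, using cube $0$ for the extra cluster.

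Let $t_i(x)$ be the first coordinate of $(x-c_i)/\varepsilon$. For $\Gamma\ge3$, take the cell $B_j$ of cluster $i$ to be the part of its cube where $\Gamma^jt_i\in[1-1/\Gamma,1]$. Let $P$ be uniform on each cell and on cube $0$, with the masses above.

Define
$$q_j(t)=(2\Gamma^jt-\Gamma^{2j}t^2)\ln2\quad(j\ge1),\qquad q_0(t)=t\ln u+(1-t)\ln u',$$
where $u$ and $u'$ are the values of $1+g_0$ on $B_0$ and on the other cells. As $\Gamma\to\infty$, the difference $e^{q_j(t_i)}-(1+g_j)$ tends to zero uniformly on the cells.

The polynomial
$$\ell=\sum_{i=1}^N\lambda_i^3\,q_{j_i}(t_i)$$
has degree at most $3m+2\le r$. For fixed $\Gamma$, its $i$-th term is $q_{j_i}(t_i)+O(\varepsilon)$ on cube $i$. On every other cube that term is $O(\varepsilon^3\varepsilon^{-2})=O(\varepsilon)$.

There are finitely many type vectors. Taking $\Gamma$ large and then $\varepsilon$ small, we can therefore make every $Q=e^\ell P/Ee^\ell\in\mathcal E$ arbitrarily close in total variation to the corresponding $fP$. Steps 2 and 3 do not depend on $\Gamma$ or $\varepsilon$. So we can arrange that:

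- the mixture of the $Q^M$ is within $2\gamma$ of $P^M$ in total variation;
- $H^2(Q,P)\ge NJp/16$ with prior probability at least $1-\gamma$.

A detector with $P_{FA}\le\alpha$ then has average detection probability at most $\alpha+2\gamma<\beta-\gamma$. It cannot have $P_D\ge\beta$ at all the distant alternatives. Hence
$$\rho(P,T,M)\ge\frac{NJp}{16}\ge\frac\gamma{16}\min\Big\{1,\frac{\sqrt{NJ}}M\Big\}.$$
Finally, $N\ge5^{-n}k/2$ and $J\ge\frac12\Lambda(N,M)\ge\frac12\sqrt{N/k}\,\Lambda(k,M)$. ∎

Thus no detector attains the asymptotic order $\sqrt k/M$ uniformly over defaults, however large $M$ is. The obstruction occurs within the setting of [1]. For $n=1$, transforming the data and the statistic by the CDF makes the default uniform on $[0,1]$, and hence a maximum entropy distribution.

If the degree is unknown, apply Theorem 7 to the degrees $2^i$. Rounding $r$ up to such a degree multiplies $k+1$ by at most $2^n$. For all degrees simultaneously, one detector therefore has radius at most
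$$C^n\big(L+\ln\ln(k+2)\big)\frac{\sqrt{k\ln(k+1)}}M ,$$
with $C$ universal. Compared with Theorem 4 of [1], this holds at finite $M$, removes the factor $\log M$, and replaces $k$ by nearly $\sqrt k$.

## IV. Product Default Model

A standard Gaussian latent space, as used in [1], has many independent coordinates. For coordinatewise statistics, the constant does not depend on the number of coordinates.

**Theorem 10.** *Let $P=\prod_iP_i$ be a finite product with arbitrary factors. Let $T$ concatenate statistics of the individual coordinates, the $i$-th having growth $(d_i,K)$. With $d=\sum_id_i$ and $C$ universal,*
$$\rho(P,T,M)\le CLK^{5/2}\,\frac{\sqrt{d\ln(2d)}}M .$$

*Proof.* Take $\tau=C_1LK^{3/2}\sqrt{d\ln(2d)}/M$, which we may assume is at most $1$. Build $\phi_i$ for coordinate $i$ with this $\tau$ and with $\sigma_i=\tau d_i/d$. Concatenate these vectors, so that $\Delta^2=\sum_i\Delta_i^2$.

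Every $Q\in\mathcal E$ is a product $\prod_iQ_i$, so $\operatorname{Cov}_Q\phi$ is block diagonal. Lemma 4 gives
$$\|\operatorname{Cov}_Q\phi\|_F^2\le CK^3\ln(2d)\sum_id_i\Big(1+\frac{\Delta_i^2}{\sigma_i}\Big)=CK^3d\ln(2d)\Big(1+\frac{\Delta^2}\tau\Big).$$
If $\Delta^2\le\tau/4$, then Lemma 3 gives
$$H^2(Q,P)\le\sum_iH^2(Q_i,P_i)\le26K\Delta^2+3\tau<10K\tau .$$
Lemma 5 completes the proof for large $C_1$. ∎

For scalar coordinates with moments of arbitrary degrees, $K=3$ and $d\le4k$. The radius is then $O(L\sqrt{k\ln(2k)}/M)$ in any dimension.

## V. Conclusion, Limitations, and Future Work

The asymptotic radius of [1] has a finite-sample counterpart for every default. For moment statistics in a fixed number of variables, (1) gives its worst-case order at every sample size.

The dependence on $K$ and $L$ has not been optimized. For statistics with large $K$, Theorem 6(a) can be weaker than testing by estimation. In Theorem 9 the constants are exponential in $n$, although $C^n=k^{o(1)}$ whenever $r/n\to\infty$. We have not determined the exact cost of an unknown degree. Our detector also differs from the likelihood ratio detector of [1], and we do not claim that the latter attains these bounds.

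## References

[1] M. Abolfazli, M. Zaeri Amirani, A. Høst-Madsen, J. Zhang and A. Bratincsak, "Out-of-distribution detection using maximum entropy coding," arXiv:2404.17023, 2024.

[2] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed., Springer, 2005.

[3] J. Neyman, "'Smooth test' for goodness of fit," *Skand. Aktuarietidskr.* 20, 1937.

[4] S. Portnoy, "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *Ann. Statist.* 16, 1988.

[5] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[6] M. Fromont and B. Laurent, "Adaptive goodness-of-fit tests in a density model," *Ann. Statist.* 34, 2006.

[7] Y. Baraud and L. Birgé, "Rho-estimators revisited: general theory and applications," *Ann. Statist.* 46, 2018.

[8] C. Daskalakis, G. Kamath and J. Wright, "Which distribution distances are sublinearly testable?" *SODA*, 2018.

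[9] I. Diakonikolas, D. M. Kane and V. Nikishkin, "Testing identity of structured distributions," *SODA*, 2015.

[10] M. Bun, R. Desai and R. Ferreira Pinto Jr., "Testing distributions against bounded distinguishers," arXiv:2607.15645, 2026.

[11] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.* 19, 1991.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.* 65, 2002.

[13] I. Diakonikolas, D. M. Kane and C. Tzamos, "Forster decomposition and learning halfspaces with noise," *NeurIPS*, 2021.

[14] J. B. Lasserre and E. Pauwels, "The empirical Christoffel function with applications in data analysis," *Adv. Comput. Math.* 45, 2019.

[15] S. X. Chen and Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Ann. Statist.* 38, 2010.

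[16] D. Cox, J. Little and D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed., Springer, 2015.
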